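\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tV}{\widetilde V}
\newcommand{\tX}{\widetilde X}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimized Schwarz Methods for Maxwell's Equations on General Partitions: Reduction to a Scalar Problem and Convergence Rates with Cross Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

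\begin{abstract}
Optimized transmission conditions for Maxwell's equations are designed on two half spaces, where the Schwarz method converges like its counterpart for a scalar equation. We prove a comparison of this kind for an arbitrary non-overlapping partition of a shape regular tetrahedral mesh. The setting is that of edge elements in a Lipschitz polyhedron with perfectly conducting boundary and bounded measurable passive coefficients. With any Hermitian positive definite face operators for the mixed discretization of $1-\Delta$ we associate transmission conditions for Maxwell's equations, which exchange data only across faces. If the scalar method contracts by the factor $\rho$, then GMRES halves the Maxwell residual in $O(S/(1-\rho))$ steps, uniformly in the partition and the mesh size. Here $S$ is the stability constant of the undecomposed discrete problem. For coercive problems, such as implicit time steps, the relaxed iteration has a convergence factor of at most $1-c(1-\rho)$. For uniformly bi-Lipschitz faces with quasi-uniform meshes, we then construct sparse conditions with $4m$ auxiliary surface fields, where $m$ ranges from $0$ to a multiple of $\log(1/h)$. On a fixed partition, cross edges included, they need $O(S(h^{-1/(4m+2)}+\log(1/h)))$ steps. For coercive problems with a straight cross edge we prove matching lower bounds for the plain, relaxed and averaged iterations: no choice of parameters improves the exponent, and no Hermitian positive definite face operator shared by the two sides removes the logarithm.
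\end{abstract}

\section{Introduction}

Schwarz methods without overlap go back to Lions \cite{Lions}, and for Maxwell's equations to Despr\'es, Joly and Roberts \cite{DJR}. Their speed depends strongly on the transmission conditions. For scalar equations these can be optimized by Fourier analysis on two half spaces, see \cite{Gander}, and second order conditions for Maxwell's equations were proposed in \cite{CDJP,AG}. Dolean, Gander and Gerardo-Giorda \cite{DGG} observed that on two half spaces the Schwarz method for Maxwell's equations has the convergence factor of an optimized Schwarz method for a scalar equation. From this they derived a hierarchy of conditions, whose factors for an implicit time step without overlap range from $1-O(h)$ to $1-O(h^{1/5})$. They also computed a microwave oven with metallic walls, variable coefficients, conductivity and $2\times2\times2$ subdomains, and pointed out that their theory does not reach this situation.

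The Fourier analysis has since been extended to conducting media \cite{EDGL}, to the curl-curl formulation \cite{DGLLP}, to coefficient jumps along the interface \cite{DGV} and to strips \cite{BDKP}. Half space models also underlie the Pad\'e conditions of \cite{ETAG} and the recent conditions of \cite{STS}, which transmit normal fluxes. Overlapping methods in heterogeneous media are studied in \cite{CGSY}. For general non-overlapping partitions, the main obstacle is formed by the cross edges, along which three or more subdomains meet. The geometric convergence theory of \cite{CGJ} excludes them. For scalar equations, rates with cross points are known for Robin conditions \cite{QX,GK}, and corner treatments for higher order conditions were developed in \cite{DNT,MRAG}. Closest to our work are the theories of Claeys and Parolin \cite{CP}, Claeys, Collino and Parolin \cite{CCP} and Pechstein \cite{Pechstein}. They prove convergence on general partitions, in the last two papers also for Maxwell's equations. Their mesh independent methods replace the swap of data between neighbors by a linear solve on the whole skeleton in each iteration. To our knowledge, when data are simply swapped, even the exponent $1/2$ predicted for second order conditions has not been proved for edge elements with cross edges.

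We show here that the comparison with a scalar equation found in \cite{DGG} holds, as an inequality, on every partition. Given a scalar operator $R$ on a face, we apply it to the three components of $n\times E$ and to $n\cdot\curl E$. For a perfectly conducting boundary and passive coefficients, the resulting Maxwell method needs $O(S/(1-\rho))$ accelerated iterations, where $\rho$ is the contraction factor of the scalar method and $S$ is the stability constant of the discrete problem (Theorem \ref{thm:transfer}). The subdomains may be any unions of tetrahedra. This reduces the design of transmission conditions to a positive definite scalar question, which we answer for uniformly bi-Lipschitz faces with quasi-uniform meshes (Theorem \ref{thm:hierarchy}). We obtain the exponents $1/2,1/6,1/10,\dots$ and finally a logarithmic iteration count, without a coarse problem or any other global solve.

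Reducing $H(\curl)$ to four scalar problems by a regular decomposition is the idea of the preconditioner of Hiptmair and Xu \cite{HX}, which was substructured for positive definite problems in \cite{DCL}. We apply the decomposition to test functions on the undecomposed domain, as is done in a posteriori error analysis \cite{Schoeberl}. No edge element trace is ever cut off at a cross edge or extended into a subdomain, and this is why the partition does not enter the constants.

Section \ref{sec:maxwell} fixes the discrete problem. Section \ref{sec:harmonic} contains the algorithm, the comparison theorem and the hierarchy, under assumptions that admit undamped time harmonic problems. Section \ref{sec:time} treats coercive problems, for which we obtain convergence factors without acceleration and lower bounds. Section \ref{sec:concl} lists what remains open.

\section{Maxwell's Equations}\label{sec:maxwell}

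Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron. After elimination of the magnetic field, the time harmonic problem and an implicit time step both take the form
\begin{equation}\label{eq:maxwell}
 s^{-1}\curl(\mu^{-1}\curl E)+(s\varepsilon+\sigma)E=f\quad\text{in }\Omega,
 \qquad n\times E=0\quad\text{on }\partial\Omega,
\end{equation}
with $s=i\omega$ and $s=2/\Delta t$, respectively. The coefficients are bounded measurable real symmetric matrices, $\varepsilon$ and $\mu$ are uniformly positive definite, and $\sigma\ge0$. We normalize the reference wave speed to one and choose the unit of length so that $s=i$ or $s=1$. In these units we assume that $\Omega$ has diameter at least $1$, and that it carries a shape regular conforming mesh of tetrahedra of diameter at most $1$.

Let $V\subset H_0(\curl,\Omega)$ be the N\'ed\'elec space of the first kind of degree $k\ge1$, where $k=1$ is the lowest order. We split the tetrahedra in any way into subdomains $\Omega_1,\dots,\Omega_J$, and set $V_j=V|_{\Omega_j}$ and $\tV=\prod_jV_j$. To avoid trivial cases, let $\{0\}\ne V\ne\tV$. Derivatives of elements of $\tV$ are taken in each subdomain. We write $\|\cdot\|_A$ and $(\cdot,\cdot)_A$ for the norm and inner product of $L^2(A)$, and
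\[
 \|v\|^2=\|v\|_\Omega^2+\|\curl v\|_\Omega^2,\qquad
 a_j(u,v)=\int_{\Omega_j}s^{-1}\mu^{-1}\curl u\cdot\curl\bar v+(s\varepsilon+\sigma)u\cdot\bar v .
\]
With $a=\sum_ja_j$ and an antilinear functional $f=\sum_jf_j$, the discrete problem is
\begin{equation}\label{eq:discrete}
 u^*\in V,\qquad a(u^*,v)=f(v)\quad\text{for all }v\in V.
\end{equation}
We assume that it is nonsingular. The coefficients enter our analysis only through constants $M,S>0$ and $\alpha\ge0$ such that
\begin{gather}
 |a(u,v)|\le M\|u\|\|v\|,\qquad \re a(v,v)\ge\alpha\|v\|^2\qquad(u,v\in\tV),\label{eq:passive}\\
 \|w\|\le S\sup_{0\ne v\in V}\frac{|a(w,v)|}{\|v\|}\qquad(w\in V).\label{eq:stab}
\end{gather}
Note that $MS\ge1$. In the time harmonic case $\alpha=0$. For a fixed nonresonant problem, $S$ then stays bounded under mesh refinement under the usual hypotheses of edge element theory \cite{Hiptmair}. We call the problem \emph{coercive} if $\alpha>0$, and then take $S=1/\alpha$. An implicit time step is coercive. So is the time harmonic problem with uniformly positive $\sigma$, once the equation is multiplied by $e^{i\theta}$ with a small $\theta>0$.

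Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on the shape of $\Omega$, on the shape regularity of the mesh and on $k$. They do not depend on the size of $\Omega$, and hence not on $\omega$ or $\Delta t$. We use three known facts. In them, $RT\subset H_0(\dv,\Omega)$ is the Raviart--Thomas space that follows $V$ in the discrete de Rham complex, and $h_T$ is the diameter of the mesh triangle $T$.
\begin{itemize}
\item[(F1)] There are extension operators from $\Omega$ to $\R^3$ for $H^1$ and for $H(\curl)$ of norm at most $C$, see \cite{HLZ}. They are also bounded in $L^2$, so the bound persists when $\Omega$ is enlarged by a dilation.
\item[(F2)] There are projections $\pi^c$ and $\pi^d$ from $L^2(\Omega)^3$ onto $V$ and $RT$, of $L^2$ norm at most $C$, such that $\curl\pi^cw=\pi^d\curl w$ for $w\in H_0(\curl,\Omega)$, see \cite{CW,EG1}.
\item[(F3)] Let $v$ belong to the N\'ed\'elec space on each tetrahedron, with $n\times v=0$ on $\partial\Omega$. Then its squared $L^2$ distance from $V$ is at most $C\sum_Th_T\|[n\times v]\|_T^2$, where $[\cdot]$ is the jump and $T$ runs over the interior triangles. The same holds for $RT$ with normal components, see \cite{EG2}.
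\end{itemize}

\section{Time Harmonic Solutions}\label{sec:harmonic}

This section uses \eqref{eq:passive} only with $\alpha=0$. Its results therefore also hold for coercive problems.

\subsection{The Schwarz Algorithm}

The skeleton $\Sigma$ is the union of the mesh triangles that separate different subdomains. We group these triangles in any way into \emph{faces}, so that each face $F$ lies between one pair of subdomains. Its unit normal $n_F$ points from a fixed first subdomain into the second. Let $\cF_j$ be the set of faces of $\Omega_j$, and put $\gamma_Fv=n_F\times v|_F$ and $W_F=\gamma_FV$. A degree of freedom on a cross edge belongs to every face that contains this edge.

A transmission condition is given by an inner product $t_F$ on each $W_F$. Starting from $g^0_{j,F}\in W_F$, the algorithm computes $u_j^n\in V_j$ and $g^{n+1}_{j,F}\in W_F$ from
\begin{equation}\label{eq:schwarz}
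\begin{aligned}
 a_j(u_j^n,v)+\sum_{F\in\cF_j}t_F(\gamma_Fu_j^n,\gamma_Fv)
 &=f_j(v)+\sum_{F\in\cF_j}t_F(g^n_{j,F},\gamma_Fv)\qquad(v\in V_j),\\
 g^{n+1}_{j,F}&=2\gamma_Fu^n_{j'}-g^n_{j',F},
\end{aligned}
\end{equation}
where $\Omega_{j'}$ is the neighbor of $\Omega_j$ across $F$. The choice $t_F=(\cdot,\cdot)_F$ gives the classical impedance, or characteristic, conditions.

Let $\Lambda=\prod_j\prod_{F\in\cF_j}W_F$, with the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_\Lambda$ given by the $t_F$. Let $\gamma:\tV\to\Lambda$ collect the traces, let $\Pi$ swap the two components on each face, and let $P_\pm=(I\pm\Pi)/2$. These are complementary orthogonal projections, and $V=\ker P_-\gamma$. With $Z=P_-\gamma\tV$ it follows that
\begin{equation}\label{eq:multiplier}
 \text{every antilinear functional on $\tV$ that vanishes on $V$ equals $\langle\lambda,\gamma\,\cdot\rangle$ for some $\lambda\in Z$.}
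\end{equation}
For $f=0$ we write \eqref{eq:schwarz} as $u^n=Ug^n$ and $g^{n+1}=Gg^n$, so that $G=\Pi(2\gamma U-I)$. The next lemma is the usual energy argument, see \cite{CGJ,Pechstein}.

\begin{lemma}\label{lem:energy}
The subdomain problems are uniquely solvable. The iteration has fixed points, and each of them yields $u^*$. If $u=Ug$ and $\lambda=g-\gamma u$, then
\begin{equation}\label{eq:identities}
 a(u,v)=\langle\lambda,\gamma v\rangle\quad(v\in\tV),\qquad
 Gg=\Pi(\gamma u-\lambda),\qquad (I-G)g=2P_-\gamma u+2P_+\lambda .
\end{equation}
Moreover $\|G\|\le1$, the space $\cN=\ker(I-G)$ is the orthogonal complement of $Z$ in $P_-\Lambda$, and $U\cN=\{0\}$. The range of $I-G$ is $\cN^\perp$.
\end{lemma}
\begin{proof}
Suppose that $a(u,v)+\langle\gamma u,\gamma v\rangle=0$ for all $v\in\tV$. The real part for $v=u$ gives $\gamma u=0$. Hence $u\in V$, and $u=0$ by \eqref{eq:stab}.

The fixed point equation is equivalent to $\gamma u=P_+g$. It implies $u\in V$ and $g-\gamma u\in P_-\Lambda$, so $u$ solves \eqref{eq:discrete}. Conversely, $a(u^*,\cdot)-f=\langle\lambda,\gamma\,\cdot\rangle$ with $\lambda\in Z$ by \eqref{eq:multiplier}, and $\gamma u^*+\lambda$ is a fixed point.

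The identities \eqref{eq:identities} follow from the definitions, and they give $\|g\|_\Lambda^2-\|Gg\|_\Lambda^2=4\re a(u,u)\ge0$. If $g\in\cN$, then $u=0$, so $P_+g=0$ and $g\perp\gamma\tV$, whence $g\perp Z$. Conversely, if $g\in P_-\Lambda$ and $g\perp Z$, then $Ug=0$ and $Gg=-\Pi g=g$. Finally, a contraction and its adjoint have the same fixed vectors, which identifies the range of $I-G$.
\end{proof}

The space $\cN$ consists of redundant data on the cross edges and does not affect the fields. We measure the error from the fixed point $g^*$ with $g^0-g^*\in\cN^\perp$. All errors and residuals then lie in $\cN^\perp$.

\subsection{Convergence Analysis}

The speed of the algorithm is governed by
\begin{equation}\label{eq:K}
 K=\max_{0\ne g\in\cN^\perp}\frac{\|g\|_\Lambda}{\|(I-G)g\|_\Lambda}.
\end{equation}
Part (a) below is a known restart argument, compare \cite{AHLL}. GMRES is always applied to the fixed point equation, in the inner product of $\Lambda$.

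\begin{proposition}\label{prop:count}
\emph{(a)} For $n\ge\lfloor4K\rfloor$, the average of $g^0,\dots,g^n$ has at most half the error and half the residual of $g^0$. GMRES reduces the residual by at least the factor $2^{-q}$ in $q\lfloor4K\rfloor$ steps, $q=1,2,\dots$.

\emph{(b)} There is an initial error that no convex combination of $g^0,\dots,g^n$ halves if $n<K/2$.
\end{proposition}
\begin{proof}
Let $p(z)=(1+z+\dots+z^n)/(n+1)$. Since $(I-G)p(G)=(I-G^{n+1})/(n+1)$, the norm of $p(G)$ on $\cN^\perp$ is at most $2K/(n+1)\le1/2$. As $p(1)=1$, the powers of $p$ are admissible residual polynomials for GMRES. For (b), let the initial error $e$ attain the maximum in \eqref{eq:K}. Then $\|G^ie-e\|_\Lambda\le n\|e\|_\Lambda/K$ for $0\le i\le n$.
\end{proof}

Part (b) covers the plain iteration, its under-relaxations and restarted averaging. We next bound $K$ by two inequalities that do not involve the coefficients. An estimate of this type for a global exchange operator is given in \cite{CP}.

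\begin{proposition}\label{prop:abstract}
Suppose that $\Theta\ge1$ and
\begin{equation}\label{eq:two}
 \|\gamma v\|_\Lambda^2\le\Theta\|v\|^2,\qquad
 \dist(v,V)^2\le\Theta\|P_-\gamma v\|_\Lambda^2\qquad(v\in\tV).
\end{equation}
Then $K\le2(1+M)^2S\,\Theta$. In addition $\|Ug\|\le(1+M)S\,\Theta^{1/2}\|(I-G)g\|_\Lambda$, so the residual controls the error in the field.
\end{proposition}
\begin{proof}
Let $g\in\cN^\perp$, $u=Ug$, $\lambda=g-\gamma u$ and $r=\|(I-G)g\|_\Lambda$. By \eqref{eq:identities}, both $P_-\gamma u$ and $P_+\lambda$ have norm at most $r/2$. Choose $w\in V$ with $\|u-w\|\le\Theta^{1/2}r/2$. For $v\in V$,
\[
 |a(w,v)|\le|\langle P_+\lambda,\gamma v\rangle|+|a(u-w,v)|\le\tfrac12(1+M)\Theta^{1/2}r\|v\|.
\]
Now \eqref{eq:stab} and $MS\ge1$ give $\|u\|\le(1+M)S\Theta^{1/2}r$.

The vectors $g$, $\gamma u$ and $P_+\lambda$ are orthogonal to $\cN$, so $P_-\lambda\in Z$. By \eqref{eq:two} there is $v\in\tV$ with $P_-\gamma v=P_-\lambda$ and $\|v\|\le\Theta^{1/2}\|P_-\lambda\|_\Lambda$. Then $\|P_-\lambda\|_\Lambda^2=a(u,v)-\langle P_+\lambda,\gamma v\rangle$, which gives $\|P_-\lambda\|_\Lambda\le M\Theta^{1/2}\|u\|+\Theta r/2$. From $g=\gamma u+P_+\lambda+P_-\lambda$ we obtain
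\[
 \|g\|_\Lambda\le(1+M)\Theta^{1/2}\|u\|+\Theta r\le2(1+M)^2S\Theta r.\qedhere
\]
\end{proof}

\subsection{From Scalar Transmission Conditions to Maxwell's Equations}

Our reference problem is $\varphi-\Delta\varphi=f$ with Neumann boundary conditions, written for the flux $p=\nabla\varphi$. Let $X\subset H_0(\dv,\Omega)$ be the Brezzi--Douglas--Marini space of all fields in $H_0(\dv,\Omega)$ that are piecewise polynomial of degree at most $k$. Let $\tX=\prod_jX|_{\Omega_j}$, with the norm $\|p\|_{\dv}^2=\|p\|_\Omega^2+\|\dv p\|_\Omega^2$. The normal traces on $F$ form the space $Q_F$ of discontinuous piecewise polynomials of degree at most $k$. For $p\in\tX$ we have Green's formula
\begin{equation}\label{eq:green}
 \int_\Omega p\cdot\nabla\varphi+\varphi\dv p=\int_\Sigma[p\cdot n]\,\varphi\qquad(\varphi\in H^1(\Omega)).
\end{equation}

On each face let $R_F:Q_F\to Q_F$ be Hermitian positive definite in $L^2(F)$. We write $\|q\|_{R_F}^2=(R_Fq,q)_F$, and $\|q\|_R^2=\sum_F\|q\|_{R_F}^2$ for $q\in Q=\prod_FQ_F$. The \emph{scalar method} is \eqref{eq:schwarz} with $\tV$, $a$, $\gamma_Fv$ and $t_F$ replaced by $\tX$, its inner product, $p\cdot n_F$ and $(R_F\cdot,\cdot)_F$. It is the optimized Schwarz method that transmits $\varphi+R_F\partial_n\varphi$. We denote by $\rho$ the norm of its iteration operator.

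With the same operators we define the transmission condition for Maxwell's equations,
\begin{equation}\label{eq:tF}
 t_F(\gamma_Fu,\gamma_Fv)=\sum_{\nu=1}^3\bigl(R_F(n_F\times u)_\nu,(n_F\times v)_\nu\bigr)_F
 +\bigl(R_F(n_F\cdot\curl u),n_F\cdot\curl v\bigr)_F .
\end{equation}
This is an inner product on $W_F$, since $n_F\cdot\curl v=-\dv_F\gamma_Fv$ on each triangle.

\begin{remark}
Consider two half spaces with $s=\varepsilon=\mu=1$ and $\sigma=0$. Let $R_F$ have the symbol $R(\xi)$, and let $\lambda=\sqrt{1+|\xi|^2}$. Then \eqref{eq:tF} has the symbol $\lambda^2R$ on TE modes and $R$ on TM modes, while the transparent symbols are $\lambda$ and $1/\lambda$. Both polarizations therefore have the scalar convergence factor $|1-\lambda R|/(1+\lambda R)$. The choices $R=1$, $R=1/p$ and $R=(1+p)/(\lambda^2+p)$ with $p>0$ give the non-overlapping factors of Cases 1, 2 and 3 in \cite{DGG}.
\end{remark}

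For $q\in Q$ we put
\[
 \tn q^2=\sup_{0\ne\varphi\in H^1(\Omega)}\frac{|\int_\Sigma q\varphi|^2}{\|\varphi\|_{H^1(\Omega)}^2}+\sum_{T\subset\Sigma}h_T\|q\|_T^2 .
\]
Let $\Theta_R$ be the smallest number $\Theta\ge1$ for which
\begin{equation}\label{eq:scalar}
 \sum_j\sum_{F\in\cF_j}\|p_j\cdot n_F\|_{R_F}^2\le\Theta\|p\|_{\dv}^2\quad(p\in\tX),
 \qquad \tn q^2\le\Theta\|q\|_R^2\quad(q\in Q).
\end{equation}

\begin{lemma}\label{lem:rho}
We have $\rho<1$ and $\Theta_R\le C/(1-\rho)$.
\end{lemma}
\begin{proof}
In this proof $\gamma$ and $U$ refer to the scalar method. The map $\gamma$ is onto, because normal traces on different triangles can be prescribed independently. Hence $A=\gamma\gamma^*$ is positive definite. From $U=(I+\gamma^*\gamma)^{-1}\gamma^*$ we get $2\gamma U-I=(A-I)(A+I)^{-1}$. Thus $\rho<1$, and the spectrum of $A$ lies in $[1/\Theta_0,\Theta_0]$ with $\Theta_0=(1+\rho)/(1-\rho)$. The upper bound is the first inequality in \eqref{eq:scalar}.

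By the lower bound, $\gamma$ has a right inverse of norm at most $\Theta_0^{1/2}$. We prescribe $q$ on the first side of each face and $0$ on the second. This yields $p\in\tX$ with $[p\cdot n]=q$ and $\|p\|_{\dv}^2\le\Theta_0\|q\|_R^2$. Formula \eqref{eq:green} and the inverse trace inequality on each tetrahedron give $\tn q\le C\|p\|_{\dv}$.
\end{proof}

The two problems are linked by the four fluxes
\[
 \Phi_0v=\curl v,\qquad \Phi_\nu v=v\times e_\nu\quad(\nu=1,2,3),
\]
where $e_\nu$ are the coordinate vectors. We have $\Phi_\nu v\cdot n=(n\times v)_\nu$ and $\dv\Phi_\nu v=(\curl v)_\nu$ for $\nu\ge1$. Hence each $\Phi_\nu$ maps $V$ into $X$ and $\tV$ into $\tX$, and
\begin{equation}\label{eq:fluxes}
 \sum_{\nu=0}^3\|\Phi_\nu v\|_{\dv}^2=2\|v\|^2,\qquad
 t_F(\gamma_Fv_j,\gamma_Fv_j)=\sum_{\nu=0}^3\|\Phi_\nu v_j\cdot n_F\|_{R_F}^2 .
\end{equation}
The following estimate is what allows us to treat cross edges.

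\begin{lemma}\label{lem:glue}
For every partition and every $v\in\tV$, the jumps $q_\nu=[\Phi_\nu v\cdot n]$ satisfy
\[
 \dist(v,V)^2\le C\sum_{\nu=0}^3\tn{q_\nu}^2 .
\]
\end{lemma}
\begin{proof}
Denote the sum by $\eta^2$, and define on $H(\curl,\Omega)$ the functional
\[
 \ell_v(\psi)=\int_\Omega\curl v\cdot\psi-v\cdot\curl\psi .
\]
We apply \eqref{eq:green} to the four fluxes and use $\sum_{\nu\ge1}(v\times e_\nu)\cdot\nabla z_\nu=-v\cdot\curl z$. This gives
\begin{equation}\label{eq:ell}
 \ell_v(z+\nabla\varphi)=\sum_{\nu=1}^3\int_\Sigma q_\nu z_\nu+\int_\Sigma q_0\varphi
 \qquad(z\in H^1(\Omega)^3,\ \varphi\in H^1(\Omega)).
\end{equation}
Extend $\psi\in H(\curl,\Omega)$ to $\R^3$ by (F1), and define by the Fourier transform
\[
 \hat\varphi=\frac{-i\xi\cdot\hat\psi}{1+|\xi|^2},\qquad z=\psi-\nabla\varphi .
\]
The part of $\hat z$ orthogonal to $\xi$ is that of $\hat\psi$, and the part parallel to $\xi$ is that of $\hat\psi$ divided by $1+|\xi|^2$. Therefore $\|z\|_{H^1(\R^3)}^2+\|\varphi\|_{H^1(\R^3)}^2=\|\psi\|_{H(\curl,\R^3)}^2$. By \eqref{eq:ell}, $\ell_v$ has norm at most $C\eta$.

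The Riesz theorem gives $y\in H(\curl,\Omega)$ with $\|y\|\le C\eta$ and $\ell_v(\psi)=\int_\Omega y\cdot\psi+\curl y\cdot\curl\psi$. In other words,
\[
 \int_\Omega(v+\curl y)\cdot\curl\psi=\int_\Omega(\curl v-y)\cdot\psi\qquad(\psi\in H(\curl,\Omega)).
\]
So $w_0=v+\curl y$ belongs to $H_0(\curl,\Omega)$, and $\curl w_0=\curl v-y$. For $w=\pi^cw_0\in V$, (F2) gives
\[
 v-w=(I-\pi^c)v-\pi^c\curl y,\qquad \curl(v-w)=(I-\pi^d)\curl v+\pi^dy .
\]
The terms with $y$ have $L^2$ norm at most $C\eta$. Since $\pi^c$ and $\pi^d$ are bounded projections, the other two terms are bounded by $C$ times the $L^2$ distances of $v$ from $V$ and of $\curl v$ from $RT$. The tangential jumps of $v$ and the normal jumps of $\curl v$ vanish off $\Sigma$, and on $\Sigma$ they are the $q_\nu$. By (F3), both distances are at most $C\eta$.
\end{proof}

\begin{theorem}\label{thm:transfer}
Assume the setting of Section \ref{sec:maxwell}. For every partition of the mesh and all Hermitian positive definite operators $R_F$, algorithm \eqref{eq:schwarz} with the transmission conditions \eqref{eq:tF} satisfies
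\[
 K\le C(1+M)^2S\,\Theta_R\le C'\,\frac{(1+M)^2S}{1-\rho}.
\]
GMRES and restarted averaging thus reduce the residual by the factor $2^{-q}$ in at most $4qC'(1+M)^2S/(1-\rho)$ steps. The constants $C$ and $C'$ depend only on the shape of $\Omega$, the shape regularity of the mesh and $k$.
\end{theorem}
\begin{proof}
By \eqref{eq:fluxes} and the first inequality in \eqref{eq:scalar}, $\|\gamma v\|_\Lambda^2\le2\Theta_R\|v\|^2$. By Lemma \ref{lem:glue} and the second inequality,
\[
 \dist(v,V)^2\le C\Theta_R\sum_{\nu=0}^3\|q_\nu\|_R^2=2C\Theta_R\|P_-\gamma v\|_\Lambda^2 .
\]
So \eqref{eq:two} holds with $\Theta=C\Theta_R$. Now apply Propositions \ref{prop:abstract} and \ref{prop:count} and Lemma \ref{lem:rho}.
\end{proof}

\subsection{A Hierarchy of Transmission Conditions with Edge Terms}

To estimate $\Theta_R$ for concrete operators we need some regularity of the faces.
\begin{itemize}
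\item[(G)] There are $H,h>0$ and $L\ge1$ with the following properties. For each $j$ and $F\in\cF_j$, some $L$-bi-Lipschitz map defined on $[0,H]^3$ takes the open cube into $\Omega_j$ and the bottom square onto $F$. No point lies in more than $L$ of the images of the open cube. The triangles of $\Sigma$ have diameters in $[h/L,h]$.
\end{itemize}
This holds for box partitions with comparable side lengths, for the cells of a shape regular and quasi-uniform coarse mesh, and for bi-Lipschitz deformations of these that the mesh resolves. Faces need not be flat. In this subsection $C$ may also depend on $L$. We put
\[
 D=\min(1,H),\qquad N=D/h,\qquad \kappa=N^{1/(4m+2)},
\]
where $N\ge4$ and $m\ge0$ is any integer for which $\kappa\ge2$. The parameters are
\begin{equation}\label{eq:parameters}
 \delta_l=D\kappa^{2-4l}\quad(1\le l\le m),\qquad \beta=m\log N,\qquad \vartheta=\frac{\kappa+\log N}{D}.
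\end{equation}
Let $Y_F\subset Q_F$ be the space of continuous piecewise linear functions on $F$, and let
\[
 b_l(y,\psi)=\delta_l^{-1}(y,\psi)_F+\delta_l(\nabla_Fy,\nabla_F\psi)_F+\beta(y,\psi)_{\partial F}.
\]
We define
\begin{equation}\label{eq:RF}
 R_Fq=\vartheta\Bigl(hq+\sum_{l=1}^my_l\Bigr),\qquad
 y_l\in Y_F,\quad b_l(y_l,\psi)=(q,\psi)_F\quad(\psi\in Y_F).
\end{equation}
Each $y_l$ solves a second order equation on a single face, with a Robin condition on its boundary. If the $y_l$ are kept as unknowns, the subdomain problems are sparse and have $4m$ auxiliary scalar fields on each face. The geometric spacing of the $\delta_l$ is familiar from the rational approximation of the square root, see \cite{IDK}. The weight $\beta$ is chosen so that the logarithm caused by the cross edges is added to the power of $N$ instead of multiplying it.

\begin{theorem}\label{thm:hierarchy}
Under assumption \emph{(G)}, the operators \eqref{eq:RF} satisfy $\Theta_R\le C\vartheta$. The Maxwell method \eqref{eq:schwarz}, \eqref{eq:tF} therefore has
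\begin{equation}\label{eq:rate}
 K\le C(1+M)^2S\,\max(1,H^{-1})\bigl(N^{1/(4m+2)}+\log N\bigr),
\end{equation}
with $C$ independent of $m$, $h$, $H$ and $J$. For the largest admissible $m$, the last factor is at most $8+\log N$.
\end{theorem}
\begin{proof}
Write $|q|_F^2=h\|q\|_F^2+\sum_lb_l(y_l,y_l)$, so that $\|q\|_{R_F}^2=\vartheta|q|_F^2$. Both inequalities in \eqref{eq:scalar} follow with $\Theta=C\vartheta$ once we show that
\begin{equation}\label{eq:goal}
 \sum_j\sum_{F\in\cF_j}|p_j\cdot n_F|_F^2\le C\|p\|_{\dv}^2,\qquad
 \tn q^2\le C\vartheta^2\sum_F|q|_F^2 .
\end{equation}

\emph{First inequality.} Fix $j$ and $F\in\cF_j$, and let $q=p_j\cdot n_F$. By the inverse trace inequality, the terms $h\|q\|_F^2$ have a sum of at most $C\|p\|_\Omega^2$. This settles the case $m=0$. For $m\ge1$, put $E_l^2=b_l(y_l,y_l)$ and $E^2=\sum_lE_l^2=(q,\sum_ly_l)_F$. We extend $\sum_ly_l$ into $\Omega_j$.

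We use the coordinates $(x,z)\in[0,H]^2\times[0,H]$ from (G), which change all norms below by bounded factors. Let $d(x)$ be the distance of $x$ from the boundary of the square, and set
\[
 \Psi(x,z)=\sum_ly_l(x)\,(1-z/\delta_l)_+,\qquad \chi(x,z)=\min\Bigl(1,\frac{d(x)}{z+h}\Bigr).
\]
The Lipschitz function $\chi\Psi$ vanishes on all sides of the cube except the bottom. Let $\eta(z)=\sum_{\delta_l>z}\delta_l^{-1/2}E_l$. Since $\delta_l\le1$, the functions $\Psi(\cdot,z)$ and $\nabla\Psi(\cdot,z)$ have $L^2$ norm at most $C\eta(z)$ on the square. Since $\kappa\ge2$ and $\delta_m\ge h$,
\[
 \int_0^\infty\eta^2\,dz=\sum_{l,l'}\kappa^{-2|l-l'|}E_lE_{l'}\le2E^2,\qquad h\,\eta(0)^2\le CE^2 .
\]
The edge term gives $\sum_l\|y_l\|_{\partial F}\le(m/\beta)^{1/2}E=E(\log N)^{-1/2}$. Integration along the normals to the sides of the square shows that $\|y\|_{\{d<t\}}\le C(t^{1/2}\|y\|_{\partial F}+t\|\nabla_Fy\|_F)$ for all $t>0$. Hence
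\begin{equation}\label{eq:strip}
 \|\Psi(\cdot,z)\|_{\{d<z+h\}}^2\le C\Bigl((z+h)\frac{E^2}{\log N}+(z+h)^2\eta(z)^2\Bigr).
\end{equation}
Now $|\nabla\chi|\le\sqrt2/(z+h)$, and $\nabla\chi$ vanishes where $d>z+h$. Also $\Psi=0$ for $z\ge\delta_1$, and $\int_0^{\delta_1}(z+h)^{-1}dz\le\log N$. It follows that $\|\chi\Psi\|_{H^1}\le CE$. At $z=0$, \eqref{eq:strip} gives $\|(1-\chi)\Psi\|_F\le Ch^{1/2}E$. By Gauss' theorem in the image $B_{j,F}\subset\Omega_j$ of the open cube,
\[
 E^2=(q,\chi\Psi)_F+(q,(1-\chi)\Psi)_F\le CE\bigl(\|p_j\|_{H(\dv,B_{j,F})}+h^{1/2}\|q\|_F\bigr).
\]
We divide by $E$, square and sum, using the bounded overlap of the sets $B_{j,F}$.

\emph{Second inequality.} Only the supremum in $\tn q$ needs an estimate. Let $\|\varphi\|_{H^1(\Omega)}=1$, and extend $\varphi$ by (F1). Let $t_i=2^i/D$. Write $\varphi=\sum_{i\ge0}\varphi_i$, where $\varphi_0$ contains the frequencies $|\xi|\le t_0$ and $\varphi_i$ contains those with $t_{i-1}<|\xi|\le t_i$. The numbers $A_i=t_i\|\varphi_i\|_{\R^3}$ satisfy $\sum_iA_i^2\le CD^{-2}$. Put
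\[
 \varphi_i^*(x)=\sup_{|x'-x|\le1/t_i}\bigl(|\varphi_i(x')|+t_i^{-1}|\nabla\varphi_i(x')|\bigr).
\]
Tile $\R^3$ by cubes $B$ of side $1/t_i$. The scaled Sobolev embedding on the tripled cubes, together with $\|\nabla^n\varphi_i\|_{\R^3}\le t_i^n\|\varphi_i\|_{\R^3}$, gives $\sum_B\sup_B(\varphi_i^*)^2\le Ct_iA_i^2$. Since $1/t_i\le H$, assumption (G) and a comparison of volumes show that each $B$ meets at most $C$ faces. For each of them, $F\cap B$ has area at most $Ct_i^{-2}$ and $\partial F\cap B$ has length at most $Ct_i^{-1}$. Therefore
\begin{equation}\label{eq:pieces}
 t_i\|\varphi_i^*\|_\Sigma^2+\sum_F\|\varphi_i^*\|_{\partial F}^2\le CA_i^2 .
\end{equation}

For $1\le l\le m$ let $I_l=\{i:\kappa^{4l-4}\le2^i<\kappa^{4l}\}$, and let $I_\infty$ contain the remaining indices. For $i\in I_l$ we have $\kappa^{-2}\le t_i\delta_l<\kappa^2$ and $t_ih<1$. The piecewise linear interpolant $\mathcal I\varphi_i$ on $\Sigma$ then satisfies, pointwise,
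\[
 |\mathcal I\varphi_i|+t_i^{-1}|\nabla_F\mathcal I\varphi_i|\le C\varphi_i^*,\qquad
 |\varphi_i-\mathcal I\varphi_i|\le ht_i\varphi_i^* .
\]
Set $\psi_l=\sum_{i\in I_l}\mathcal I\varphi_i$ and $\psi_\infty=\varphi-\sum_l\psi_l$ on $\Sigma$. By \eqref{eq:pieces} and the Cauchy--Schwarz inequality,
\begin{align*}
 \sum_Fb_l(\psi_l,\psi_l)
 &\le C\Bigl(\sum_{i\in I_l}\bigl((t_i\delta_l)^{-1/2}+(t_i\delta_l)^{1/2}+\beta^{1/2}\bigr)A_i\Bigr)^2
 \le C(\kappa^2+\beta|I_l|)\sum_{i\in I_l}A_i^2 .
\end{align*}
Here $|I_l|\le5\log_2\kappa$, so $\beta|I_l|\le C\log^2N$. For $i\in I_\infty$ we have $t_i\ge1/(\kappa^2h)$, and thus
\[
 \|\psi_\infty\|_\Sigma\le C\sum_{i\in I_\infty}t_i^{-1/2}A_i+C\sum_{i\notin I_\infty}ht_i^{1/2}A_i\le C\kappa h^{1/2}D^{-1}.
\]
Altogether $h^{-1}\|\psi_\infty\|_\Sigma^2+\sum_{F,l}b_l(\psi_l,\psi_l)\le C\vartheta^2$. Since $(q,\varphi)_F=(q,\psi_\infty)_F+\sum_lb_l(y_l,\psi_l)$, the Cauchy--Schwarz inequality completes the proof of \eqref{eq:goal}.

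The bound \eqref{eq:rate} now follows from Theorem \ref{thm:transfer}. For the largest admissible $m$ we have $N<2^{4m+6}$, so $\kappa<8$.
\end{proof}

\begin{remark}
Multiplying all $R_F$ by a number in $[1/2,2]$ changes $\Theta_R$ by at most a factor $2$. For $m=0$ we may therefore take $R_F=N^{-1/2}$, that is, the second order condition
\[
 t_F(w,w')=N^{-1/2}\bigl((w,w')_F+(\dv_Fw,\dv_Fw')_F\bigr).
\]
It has no auxiliary fields and needs no special treatment of the cross edges. On a fixed partition it gives $O(Sh^{-1/2})$ iterations, and both this exponent and the scaling of the parameter agree with Case 2 of \cite{DGG}. For all $m$, if $H\ge1$, then \eqref{eq:rate} involves the size of the domain only through $S$.
\end{remark}

\section{The Case of Time Discretization}\label{sec:time}

We now assume that $\alpha>0$. This covers implicit time steps and time harmonic problems with uniformly positive conductivity. Constants may also depend on $\alpha$ and $M$.

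\subsection{Convergence Factors}

The relaxed algorithm replaces $g^{n+1}$ by $(g^n+g^{n+1})/2$ after each step. By the convergence factor we mean the largest value of $\limsup_n\|u^n-u^*\|^{1/n}$ over all initial data.

\begin{theorem}\label{thm:factor}
Let $\alpha>0$, and let the partition and the Hermitian positive definite operators $R_F$ be arbitrary. The convergence factor of the relaxed algorithm with the conditions \eqref{eq:tF} is at most
\[
 1-c/\Theta_R\le1-c'(1-\rho).
\]
If the subdomains can be colored with two colors so that each face separates different colors, the same bound holds without relaxation.
\end{theorem}
\begin{proof}
Let $Gg=zg$ with $g\ne0$ and $z\ne\pm1$, and put $\tau=(1-z)/(1+z)$. Since $g\in\cN^\perp$ and $|z|\le1$, we have $|\tau|\ge1/(2K)\ge c/\Theta_R$. We claim that even
\begin{equation}\label{eq:tau}
 \re\tau\ge c/\Theta_R .
\end{equation}
Let $u=Ug$ and $\lambda=g-\gamma u$. Applying $P_\pm$ to $\Pi(\gamma u-\lambda)=z(\gamma u+\lambda)$ gives
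\[
 P_+\lambda=\tau P_+\gamma u,\qquad P_-\gamma u=\tau P_-\lambda .
\]
In particular $u\ne0$, and we normalize $\|u\|=1$. With $x=\|P_+\gamma u\|_\Lambda^2\le2\Theta_R$ and $y=\|P_-\lambda\|_\Lambda^2$ we get $a(u,u)=\tau x+\bar\tau y$. Hence
\[
 (x+y)\re\tau\ge\alpha,\qquad |x-y|\,|\im\tau|\le M .
\]
If $y\le2x$, then $\re\tau\ge\alpha/(6\Theta_R)$. Otherwise $|x-y|\ge(x+y)/3$, so $|\im\tau|\le(3M/\alpha)\re\tau$ and $\re\tau\ge\alpha|\tau|/(4M)$. This proves \eqref{eq:tau}.

The eigenvalues of $(I+G)/2$ on $\cN^\perp$ are $0$ or of the form $1/(1+\tau)$. Together with Lemma \ref{lem:rho}, this proves the first assertion.

Given a coloring, let $\mathcal D$ change the sign of the components of $\Lambda$ that belong to one color. It commutes with $\gamma U$ and anticommutes with $\Pi$, so $\mathcal DG\mathcal D=-G$. The eigenspace of $-1$ is therefore $\mathcal D\cN$, on which $U$ vanishes. The eigenvalues $\pm1$ of the contraction $G$ are semisimple, so they do not affect $u^n$. The other eigenvalues come in pairs $\pm z$, and we may choose the sign so that $|\tau|\le1$. Then $1-|z|^2=4\re\tau/|1+\tau|^2\ge\re\tau$.
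\end{proof}

\subsection{Limits of Transmission across Faces}

We now fix the domain, the coefficients and a partition with a straight cross edge, in the following sense. Here $\varrho=(x_1^2+x_2^2)^{1/2}$ in suitable Cartesian coordinates.
\begin{itemize}
\item[(E)] In a cylinder $\{\varrho<2\varrho_0,\ |x_3|<2\varrho_0\}\subset\Omega$, some face $F\in\cF_1$ coincides with the half plane $\{x_2=0,\ x_1\ge0\}$ and meets the other faces only on the axis.
\end{itemize}

\begin{theorem}\label{thm:lower}
Assume $\alpha>0$ and \emph{(E)}, and let the largest element diameter $h$ be small enough. The following bounds hold with $c>0$ independent of $h$, of $m$ and of all parameters, whatever inner products are used on the other faces.
\begin{itemize}
\item[\emph{(a)}] For every inner product $t_F$, we have $K\ge c\log(1/h)$.
\item[\emph{(b)}] Let $t_F$ be given by \eqref{eq:tF} with $R_Fq=r_0q+\sum_{l=1}^my_l$, where the $y_l$ are defined as in \eqref{eq:RF} by forms
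$\alpha_l(y,\psi)_F+\alpha_l'(\nabla_Fy,\nabla_F\psi)_F+\beta_l(y,\psi)_{\partial F}$
with arbitrary $r_0,\alpha_l>0$ and $\alpha_l',\beta_l\ge0$. Then $K\ge c\,(m+1)^{-1/2}h^{-1/(4m+2)}$.
\item[\emph{(c)}] If $t_F=p\,(\cdot,\cdot)_F$ with any $p>0$, then $K\ge c/h$.
\end{itemize}
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:converse}
 K\ge\frac{\alpha}{2M^2}\frac{\|\gamma w\|_\Lambda^2}{\|w\|^2}\quad(0\ne w\in V),\qquad
 K\ge\frac\alpha2\,\frac{\dist(v,V)^2}{\|P_-\gamma v\|_\Lambda^2}\quad(v\in\tV\setminus V).
\end{equation}
Whenever $a(u,\cdot)=\langle\lambda,\gamma\,\cdot\rangle$ on $\tV$, the vector $g=\gamma u+\lambda$ satisfies $Ug=u$ and $\|g\|_\Lambda^2\ge\|\gamma u\|_\Lambda^2+\|\lambda\|_\Lambda^2$.

Given $w$, let $u\in V$ solve $a(u,\cdot)=\langle\gamma w,\gamma\,\cdot\rangle$ on $V$. By \eqref{eq:multiplier} we can take $\lambda\in\gamma w+Z$. Then $g\in\cN^\perp$ and $(I-G)g=2\gamma w$, so $\alpha\|u\|^2\le\|\gamma w\|_\Lambda\|g\|_\Lambda\le2K\|\gamma w\|_\Lambda^2$. Since $\|\gamma w\|_\Lambda^2=a(u,w)\le M\|u\|\|w\|$, the first bound follows.

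Given $v$, let $u\in v+V$ satisfy $a(u,\cdot)=0$ on $V$, and take $\lambda\in Z$. Then $g\in\cN^\perp$ and $(I-G)g=2P_-\gamma v$. Thus $\alpha\|u\|^2\le|\langle\lambda,P_-\gamma v\rangle|\le2K\|P_-\gamma v\|_\Lambda^2$, which gives the second bound.

Now let $\varphi$ be a real Lipschitz function that is supported in $\{\varrho\le\varrho_0,\ |x_3|\le\varrho_0\}$ and vanishes on the axis. Let $\varphi_h$ be its piecewise linear interpolant, and let $\tilde\varphi_h$ have the same values at the vertices on $F$ and the value $0$ at all other vertices. We take $w=\nabla\varphi_h$, and $v=\nabla\tilde\varphi_h$ in $\Omega_1$ and $v=0$ elsewhere. By (E), the jump of $v$ is $\pm\gamma_Fw$ on $F$ and zero on all other faces. Put $\mathcal E=t_F(\gamma_Fw,\gamma_Fw)$. The functional $\ell_v$ does not change when an element of $V$ is added to $v$, so $|\ell_v(\psi e_3)|\le\dist(v,V)\|\psi\|_{H^1(\Omega)}$. From \eqref{eq:ell} and \eqref{eq:converse} we obtain, for $\mathcal E>0$ and $0\ne\psi\in H^1(\Omega)$,
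\begin{equation}\label{eq:test}
 K\ge c\,\frac{\mathcal E}{\|\nabla\varphi_h\|_\Omega^2},\qquad
 K\ge c\,\frac{|\int_F\psi\,\partial_1\varphi_h|^2}{\mathcal E\,\|\psi\|_{H^1(\Omega)}^2}.
\end{equation}

(a) We use logarithmic profiles, as in the lower bounds for substructuring in \cite{BS}. Let $\mathcal L=\log(\varrho_0/h)$, fix a smooth function $\chi\not\equiv0$ supported in $(-\varrho_0,\varrho_0)$, and set
\[
 \varphi=\chi(x_3)\Bigl(\min\Bigl(\log\frac\varrho h,\log\frac{\varrho_0}\varrho\Bigr)\Bigr)_+,\qquad
 \psi=\chi(x_3)\Bigl(\min\Bigl(\mathcal L,\log\frac{\varrho_0}\varrho\Bigr)\Bigr)_+ .
\]
The gradients of $\varphi$, $\varphi_h$ and $\psi$ are bounded by $C/(\varrho+h)$. Hence $\|\nabla\varphi_h\|_\Omega^2+\|\psi\|_{H^1(\Omega)}^2\le C\mathcal L$ and $|\varphi-\varphi_h|\le C$. The axis consists of mesh edges, so $\varphi_h$ vanishes on it. Integration by parts gives
\[
 \int_F\psi\,\partial_1\varphi_h=\int\!\!\int_h^{\varrho_0}\chi(x_3)\,\varphi_h\,\frac{dx_1}{x_1}\,dx_3
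 \ge\frac{\mathcal L^2}4\int\chi^2-C\mathcal L .
\]
In the product of the two bounds \eqref{eq:test} the number $\mathcal E$ cancels, and we get $K^2\ge c\mathcal L^2$.

(b) Fix a smooth real function $\zeta$ supported in the unit ball with $\zeta(0)=1$, and let $x^0=(\varrho_0/2,0,0)$. For $4/\varrho_0\le t\le c_0/h$, take $\varphi=\zeta(t(x-x^0))$, and let $\psi$ be the interpolant of $t^{-1}\partial_1\varphi$. If $c_0$ is small enough, scaling and the interpolation error estimates give
\[
 \|\nabla\varphi_h\|_\Omega^2+\|\psi\|_{H^1(\Omega)}^2\le\frac Ct,\qquad
 \int_F\psi\,\partial_1\varphi_h\ge\frac ct,\qquad c\le\|\nabla_F\varphi_h\|_F\le C,
\]
as well as $t\|\varphi_h\|_F+t\|\psi\|_F+\|\nabla_F\psi\|_F\le C$. Both $\varphi_h$ and $\psi$ vanish on $\partial F$.

We have $\mathcal E=\|\partial_1\varphi_h\|_{R_F}^2+\|\partial_3\varphi_h\|_{R_F}^2$. The $l$th auxiliary field contributes $\sup_y|(q,y)_F|^2/b_l(y,y)$ to $\|q\|_{R_F}^2$, where $b_l$ is the $l$th form in (b). Integration by parts shows that $|(\partial_i\varphi_h,y)_F|\le C\min(\|y\|_F,t^{-1}\|\nabla_Fy\|_F)$ for $i=1,3$, which bounds this contribution from above. The choice $y=\psi$ bounds it from below for $i=1$. Hence $t\mathcal E$ lies between two constant multiples of
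\[
 \phi(t)=r_0t+\sum_{l=1}^m\frac{t}{\alpha_l+\alpha_l't^2}.
\]
By \eqref{eq:test}, $1/(CK)\le\phi(t)\le CK$ on the whole range of $t$. The $l$th term of the sum is within a factor $2$ of $\min(t/\alpha_l,1/(\alpha_l't))$. So for each $t$, one of the at most $2m+1$ monomials $r_0t$, $t/\alpha_l$, $1/(\alpha_l't)$ lies between $1/(C(m+1)K)$ and $2CK$. Each monomial does so on an interval of length $\log(2C^2(m+1)K^2)$ in the variable $\log t$. Therefore $(2C^2(m+1)K^2)^{2m+1}\ge c_0\varrho_0/(4h)$, which proves (b).

(c) The function $\varphi$ from (b) with $t=c_0/h$ gives $K\ge cp/h$. Next take a mesh edge of $F$ close to $x^0$. Let $v$ be its lowest order basis function with unit circulation in $\Omega_1$, and $v=0$ elsewhere. Then $\|P_-\gamma v\|_\Lambda^2\le Cp$. On a triangle $T\subset F$ that contains the edge, $n_F\cdot\curl v$ jumps by $\pm1/|T|$, and subtracting an element of $V$ does not change this jump. The inverse trace inequality gives $\dist(v,V)^2\ge ch_T/|T|\ge c/h$, so $K\ge c/(ph)$ by \eqref{eq:converse}. The product of the two bounds proves (c).
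\end{proof}

Table \ref{tab:rates} collects Theorems \ref{thm:hierarchy}, \ref{thm:factor} and \ref{thm:lower}. For the largest $m$, the sparse conditions \eqref{eq:RF} give, up to a constant, the smallest $K$ among all inner products on the faces, including dense ones. Part (a) is also consistent with the experiments in \cite{CCP}, where nonlocal operators defined interface by interface deteriorate mildly under mesh refinement.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 condition & auxiliary fields & order of $K$ & convergence factor at most\\ \hline
 impedance, any $p$ & $0$ & at least $h^{-1}$ & \\
 $m=0$ & $0$ & $h^{-1/2}$ & $1-ch^{1/2}$\\
 $m=1$ & $4$ & $h^{-1/6}$ & $1-ch^{1/6}$\\
 $m$ fixed & $4m$ & $h^{-1/(4m+2)}$ & $1-ch^{1/(4m+2)}$\\
 $m$ maximal & $O(\log(1/h))$ & $\log(1/h)$ & $1-c/\log(1/h)$\\ \hline
\end{tabular}
\caption{Coercive problems on a fixed partition that satisfies (G) and (E), for quasi-uniform meshes with $h\to0$. In the last four rows, $K$ is bounded above and below by multiples of the stated order. The factors refer to the relaxed algorithm, and also to the plain one for two-colorable partitions.}
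\label{tab:rates}
\end{table}

\section{Conclusions}\label{sec:concl}

For edge elements with a perfectly conducting boundary and passive coefficients, any Hermitian positive definite scalar face operators induce a Maxwell method whose accelerated iteration count is bounded by a constant times $S/(1-\rho)$, on every partition of the mesh. For faces that satisfy (G) this leads to a sparse hierarchy with explicit parameters, which ends with a logarithmic iteration count. The theory covers metallic walls, variable coefficients, conductivity in part of the domain and $2\times2\times2$ subdomains. This is the configuration left open in \cite{DGG}, with edge elements in place of the Yee scheme.

Several questions remain. We have not treated overlap, different operators on the two sides of a face, or an impedance condition on $\partial\Omega$, whose boundary term is not bounded in the $H(\curl)$ norm. The lower bounds require coercivity, and they do not exclude that GMRES is faster than $K$ suggests. Finally, the dependence on the contrast of the coefficients and on the distance to a resonance enters through $M$, $\alpha$ and $S$, and we have not tried to optimize it.

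\end{document}
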